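\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Breath Holding: Optimal Depth Control for Momentum-Free Over-the-Air Federated Learning on Quadratic Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Spectrum Breathing} protects over-the-air federated learning against interference by pruning each gradient and spreading what remains. One parameter, the breathing depth, governs both operations. We determine how much latency can be saved by scheduling this depth jointly with the learning rate. The setting is a quadratic loss with condition number at most $\kappa$, exact local gradients that vanish at a common minimizer, a constant effective signal-to-interference ratio $\rho$, and plain gradient steps whose parameters are fixed in advance. If the model is updated after every round, as in the original scheme, multiplying the mean squared error by $\varepsilon$ takes $\Omega(\kappa^{\theta}\log(1/\varepsilon))$ rounds, where $\theta>1/2$ and $\theta\to1$ as $\rho\to0$. We propose \emph{Breath Holding}, which freezes the model until the pruning patterns have covered it and reserves large depths for rare, long steps. It needs $O((1+1/\rho)\sqrt\kappa\log(1/\varepsilon))$ rounds. This is the order attained by momentum methods, and no predetermined schedule of plain steps does better. If only $r$ distinct depths are allowed, the term $1/\rho$ is multiplied by a factor that lies, up to constants, between the second and the fortieth power of the $r$-fold iterated logarithm of $\kappa$. Hence, for $\rho\le1$, a fixed depth is never order-optimal, and $\log^*\kappa$ depths are necessary and sufficient up to an additive constant. The constants are large, and the results concern scaling.
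\end{abstract}

\section{Introduction}

\emph{Over-the-Air Federated Learning} (AirFL) aggregates the gradients of many devices through the superposition of their analog signals \cite{ZWH}. Because the signals are uncoded, interference enters the model update directly. The usual remedy is power control, which scales the transmitted gradient to its current magnitude \cite{COTAF,ZT}. Wang, Huang and Eldar \cite{WHE} added a second remedy, \emph{Spectrum Breathing}. Each device keeps a random fraction $1/G$ of its gradient and spreads every retained element over $G$ chips. The resulting system, called AirBreathing FL, uses a constant learning rate and chooses the \emph{Breathing Depth} $G$ to minimize a per-round error. This leaves open what the depth can achieve when it is planned over the whole learning process. We answer that question for quadratic losses.

The answer depends on the learning rates. After power normalization, interference acts as gradient noise whose energy is proportional to that of the gradient. Momentum methods tolerate such \emph{multiplicative noise}. If the ratio of the two energies is $\delta^2$, they gain a constant factor of accuracy in $O((1+\delta^2)\sqrt\kappa)$ iterations \cite{VBS,GSW}. AirBreathing FL has no momentum. Without noise, plain gradient descent also reaches the $\sqrt\kappa$ rate on quadratics, by using the reciprocal roots of a Chebyshev polynomial as learning rates \cite{Young}. Some of these rates are of order $\kappa$, and such long steps amplify errors. For general smooth strongly convex losses, long steps give a smaller acceleration \cite{AP,JH}.

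Several works study long steps under noise. Lebedev and Finogenov \cite{LF} found a stable ordering of the Chebyshev rates. Agarwal, Goel and Zhang \cite{AGZ} showed that this ordering amplifies bounded additive perturbations by at most a power of $\kappa$. Stochastic long-step schedules are designed in \cite{BZZ,BZ}, with guarantees that depend on an absolute noise level. Worst-case relative errors are examined in \cite{VG}, where long steps are found to be fragile. The closest work is \cite{Cost}, which studies the number of samples that long steps require. It shows by example that iterate-dependent noise moves energy from fast directions into slow ones, and it leaves guarantees for such noise open. To our knowledge, no momentum-free method was known to reach the $\sqrt\kappa$ rate under multiplicative noise at a bounded average cost per step.

Spectrum breathing can supply such a method, because its depth sets the precision of each step. We keep the transceiver of \cite{WHE} and postpone the update until $G$ disjoint pruning patterns have been sent. We call this \emph{Breath Holding}. The depth is then raised only near long steps, which are too rare to affect the order of the latency.

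All results below assume a quadratic loss, exact local gradients with a common minimizer, a constant effective \emph{Signal-to-Interference Ratio} (SIR) $\rho$, and predetermined schedules. Accuracy is measured in mean square.

\begin{itemize}
\item \textbf{Convergence of Breath Holding:} We construct a joint schedule of learning rates and depths that halves the error in $O((1+1/\rho)\sqrt\kappa)$ rounds (Theorems \ref{thm:epoch} and \ref{thm:upper}). The analysis uses only the conditional mean and energy of the noise. It therefore also covers stochastic gradient descent on quadratics under the strong growth condition of \cite{VBS}, with the batch size in place of the depth.
\item \textbf{Optimal Depth Control:} We prove a matching lower bound, together with bounds for every number $r$ of available depths (Theorem \ref{thm:lower} and Corollary \ref{cor:main}). For $\rho\le1$, a fixed depth loses a factor of order at least $\log^2\kappa$. Each further depth replaces $\kappa$ by $\log\kappa$ in both bounds on the loss.
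\item \textbf{Comparison with Immediate Updating:} A classical potential-theoretic estimate shows that no predetermined schedule brings the protocol of \cite{WHE} below order $\kappa^\theta$, for an explicit $\theta>1/2$ (Proposition \ref{prop:lens}). At any fixed SIR, holding thus gains a power of $\kappa$.
\end{itemize}

Sec. \ref{sec:model} sets up the problem, and Sec. \ref{sec:immediate} treats immediate updating. Breath holding is described in Sec. \ref{sec:design} and analyzed in Sec. \ref{sec:analysis}. Sec. \ref{sec:opt} optimizes the depths, and Sec. \ref{sec:conclusion} concludes. Longer proofs are in the Appendix.

\section{Models and Metrics}\label{sec:model}

One server and $K$ devices learn a model $\bw\in\mathbb R^D$. Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

\subsection{Learning Model}

Device $k$ has the loss $F_k$ and computes the exact gradient $\bg_k=\nabla F_k(\bw)$. The global loss is $F=\frac1K\sum_kF_k$, with gradient $\bg$.

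\begin{Assumption}\label{as:quad}\rm
$F(\bw)=F(\bw^*)+\frac12(\bw-\bw^*)^T\bH(\bw-\bw^*)$, where $\bH$ is symmetric with eigenvalues in $[1/\kappa,1]$ and $\kappa\ge4$ is known.
\end{Assumption}

\begin{Assumption}\label{as:diss}\rm
For a known $B^2\in[1,K]$ and all $\bw$, we have $\frac1K\sum_k\Vert\bg_k\Vert^2\le B^2\Vert\bg\Vert^2$.
\end{Assumption}

Assumption \ref{as:diss} is the bounded dissimilarity condition of \cite{FedProx}. It forces all local gradients to vanish at $\bw^*$. The case $B=1$ corresponds to zero gradient variance in \cite{WHE}.

\subsection{Communication Model}

We use the transceiver of \cite{WHE}, with all devices active and without mean removal. A round consists of $D$ chips. Gradients are divided by a common scale $V$, known to all nodes, where $V^2=\frac1{KD}\sum_k\Vert\bg_k\Vert^2$. Channel inversion aligns the devices at power $P_0$, and each real chip suffers independent Gaussian interference of power $P_I$. An element of $\bg$ that is spread over $G$ chips is therefore received with a Gaussian error of variance $V^2P_I/(K^2P_0G)$. The \emph{effective SIR} is
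\begin{equation}
\rho=\frac{K^2P_0}{B^2P_I}.
\end{equation}

Learning proceeds in \emph{stages}, each ending with one model update. A stage is of one of two kinds.

\subsubsection{Pruned Round}
This is a round of \cite{WHE}, with $G$ dividing $D$. A uniformly random set of $D/G$ elements is sent with processing gain $G$. We multiply the zero-padded output by $G$, which only rescales the learning rate. The result is unbiased, and its error has energy at most $(G-1+1/\rho)\Vert\bg\Vert^2$.

\subsubsection{Held Breath}
The model is frozen for $G$ rounds, during which every element is sent once with processing gain $G$. If $G$ divides $D$, these are $G$ pruned transmissions with disjoint patterns. In general, the $GD$ chips are sent in order, $D$ per round. The result is unbiased, and its error has energy at most $\Vert\bg\Vert^2/(G\rho)$.

Both kinds use the same bandwidth and average power. The kind and the depth together form the \emph{format} of a stage. Let $\be_t$ be the model minus $\bw^*$ after stage $t$, and let $\eta_t\ge0$ be the learning rate. Then
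\begin{equation}\label{eq:update}
\be_t=(\mathbf I-\eta_t\bH)\be_{t-1}-\eta_t\bxi_t,
\end{equation}
where, conditionally on the past,
\begin{equation}\label{eq:noise}
\E[\bxi_t]=\mathbf 0,\qquad \E\Vert\bxi_t\Vert^2\le\delta_t^2\Vert\bH\be_{t-1}\Vert^2 .
\end{equation}
Here $\delta_t^2=G_t-1+1/\rho$ for a pruned round and $\delta_t^2=1/(G_t\rho)$ for a held breath. In either case, stage $t$ lasts at least $1/(\rho\delta_t^2)$ rounds.

\subsection{Performance Metric}

A \emph{schedule} is a sequence of $T$ stages whose formats and learning rates are fixed in advance. It \emph{reaches accuracy} $\varepsilon\in(0,1/2]$ if
\begin{equation}
\E\Vert\be_T\Vert^2\le\varepsilon\Vert\be_0\Vert^2
\end{equation}
for every initial model and all losses satisfying Assumptions \ref{as:quad} and \ref{as:diss}. Its \emph{latency} $N$ is the total number of rounds. Let $N_r$ be the least latency among schedules that reach accuracy $\varepsilon$ with at most $r$ formats, and let $N_\infty=\min_rN_r$.

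Markov's inequality turns this guarantee into a bound on the failure probability considered in \cite{WHE}. Our lower bounds concern only the mean squared error of the final model. They cover both depth rules of \cite{WHE}, each of which returns a constant depth under the above conventions.

\section{Latency of Immediate Updating}\label{sec:immediate}

All of our lower bounds use one family of examples. Take $\bH=\lambda\mathbf I$ and $F_k=b_kF$, where the numbers $b_k\ge0$ have mean $1$ and mean square $B^2$. Then \eqref{eq:noise} holds with equality. Taking second moments in \eqref{eq:update} gives the following result.

\begin{Lemma}\label{lem:iso}\rm
If a schedule reaches accuracy $\varepsilon$, then
\begin{equation}\label{eq:iso}
\prod_{t=1}^T\left[(1-\eta_t\lambda)^2+\delta_t^2\eta_t^2\lambda^2\right]\le\varepsilon,\quad\forall\lambda\in[1/\kappa,1].
\end{equation}
\end{Lemma}

For held breaths, this product is not inflated by rare events. The noise is isotropic and Gaussian, so for a fixed schedule $\Vert\be_T\Vert^2/\Vert\be_0\Vert^2$ converges in probability to the product as $D\to\infty$.

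Each factor in \eqref{eq:iso} equals $|1-\eta_t\lambda(1+\mathrm i\delta_t)|^2$. Noise thus rotates the spectrum off the real axis, where the Chebyshev rates lose their effect. The Bernstein--Walsh argument (see, e.g., \cite{DTT}) quantifies the loss.

\begin{Proposition}\label{prop:lens}\rm
A schedule that consists of pruned rounds and reaches accuracy $\varepsilon$ has latency
\begin{equation}
N\ge\frac{\kappa^\theta-1}{4}\ln\frac1\varepsilon,\qquad\theta=\frac{\pi}{\pi+2\arctan\sqrt\rho}.
\end{equation}

\noindent Proof. See Appendix \ref{app:lens}.
\end{Proposition}

The exponent is $2/3$ at $\rho=1$ and tends to one as $\rho\to0$. The experiments of \cite{WHE} have $8.2$ active devices on average and a per-device SIR of $-23$ dB. With $B=1$, these values give $\rho\approx0.34$ and $\theta\approx0.75$.

\section{Overview of Breath Holding}\label{sec:design}

Breath holding repeats one \emph{epoch} of held breaths. The learning rates of the epoch are designed first, and the depths are then matched to them.

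\subsection{Learning-Rate Design}

For $\beta\in(0,\pi)$ and $m\ge0$, put $\tau_m(\beta)=1/\sin^2(\beta/2^{m+1})$. The \emph{Chebyshev word} $\cW_m(\beta)$ is a list of learning rates. It is empty for $m=0$, and otherwise
\begin{equation}
\cW_m(\beta)=\Big(\cW_{m-1}(\pi-\tfrac\beta2),\ \tau_{m-1}(\pi-\tfrac\beta2),\ \cW_{m-1}(\tfrac\beta2)\Big).
\end{equation}
This is a variant of the ordering in \cite{LF}. Since $\sin x\ge2x/\pi$ on $[0,\pi/2]$, its central entry is at most $4^m$.

A Chebyshev word alone does not damp the noise that it generates quickly enough. We therefore insert shorter words at every scale. Let
\[
m^-=\max\{0,\ m-\lceil2\log_2(m+1)\rceil\}.
\]
The \emph{block} $\cA_m(\beta)$ is empty for $m=0$, and otherwise
\begin{equation}\label{eq:block}
\begin{split}
\cA_m(\beta)=\Big(&\cA_{m-1}(\pi-\tfrac\beta2),\ \cA_{m^-}(\tfrac\pi2),\ \cA_{m^-}(\tfrac\pi2),\\
&\tau_{m-1}(\pi-\tfrac\beta2),\ \cA_{m-1}(\tfrac\beta2)\Big).
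\end{split}
\end{equation}
The four sub-blocks are its \emph{children}, and the two copies of $\cA_{m^-}(\pi/2)$ are called \emph{inserted}. The epoch is $\cA_M(\pi/2)$, where $M$ is the least integer with $4^M\ge5\kappa$. From now on through Sec. \ref{sec:achieve}, $T$ is the length of the epoch.

Each stage $t$ is the central entry of exactly one block. The index $m$ of that block is the \emph{level} $\ell_t$ of the stage, so $\eta_t\le4^{\ell_t}$.

\subsection{Depth Design}

A long step needs an accurate gradient. It also magnifies the errors of the stages around it. The depth is therefore tied to the \emph{guard level}
\begin{equation}
\bar\ell_t=\max\left\{\ell_u:\ |t-u|\le2^{\ell_u/2}\right\}\ \ge\ \ell_t .
\end{equation}
We will give stage $t$ a depth of order at least $\bar\ell_t^{\,40}/\rho$. This is affordable because high guard levels are exponentially rare.

\begin{Lemma}\label{lem:count}\rm
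The epoch has the following properties.
\begin{enumerate}
\item The length $T_m$ of $\cA_m(\beta)$ satisfies $2^m\le T_m+1\le4\cdot2^m$. In particular, $T\le18\sqrt\kappa$.
\item A stage of level $m$ is at distance at least $2^{m-1}$ from positions $0$ and $T+1$, and from every other stage of level at least $m$.
\item At most $21\cdot2^{-m/2}\,T$ stages have guard level at least $m$.
\end{enumerate}

\noindent Proof. See Appendix \ref{app:count}.
\end{Lemma}

\section{Convergence Analysis of Breath Holding}\label{sec:analysis}

Noise injected in one stage changes later gradients, and these determine later noise. We first bound the propagation between two stages. We then sum over all chains of such interactions.

\subsection{Definitions and Deterministic Bounds}

\begin{Definition}\rm
The \emph{polynomial} of a list of learning rates is $\prod(1-\eta\lambda)$, taken over its entries $\eta$. For $0\le i<j\le T+1$, let
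\[
p_{ij}(\lambda)=\prod_{i<t<j}(1-\eta_t\lambda),\qquad\Gamma_{ij}=\max_{0\le\lambda\le1}\lambda^2p_{ij}(\lambda)^2 .
\]
For real $n\ge1$, let $\langle n\rangle=5+\ln n$.
\end{Definition}

The next lemma plays the role of the prefix, suffix and infix bounds of \cite{LF,AGZ}. Our ordering differs from theirs, so we include a proof.

\begin{Lemma}\label{lem:word}\rm
For $\lambda\in[0,1]$, the following hold.
\begin{enumerate}
\item The polynomial of any prefix or suffix of $\cW_m(\beta)$ has modulus at most $1$.
\item The polynomial of any nonempty contiguous part of $\cW_m(\beta)$ has modulus at most $1+\eta\lambda$, for one entry $\eta$ of that part.
\item The polynomial of $\cW_m(\pi/2)$ has modulus at most $3/(1+4^m\lambda)$.
\end{enumerate}

\noindent Proof. See Appendix \ref{app:word}.
\end{Lemma}

The inserted blocks make every interval of the epoch damp the gradient, apart from the effect of a single step.

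\begin{Lemma}\label{lem:link}\rm
We have $|p_{0,T+1}|\le1/2$ on $[1/\kappa,1]$, and $|p_{i,T+1}|\le1$ on $[0,1]$ for every $i$. Moreover, with $n=j-i$,
\begin{equation}\label{eq:link}
\Gamma_{ij}\le C\,\frac{\langle n\rangle^8}{n^4}+C\,16^{\ell_u}\frac{\langle n\rangle^{16}}{n^8}
\end{equation}
for some stage $u=u(i,j)$ with $i<u<j$. The second term is absent if $i=0$ or $n=1$.

\noindent Proof. See Appendix \ref{app:link}.
\end{Lemma}

\subsection{Convergence Analysis}

Define a kernel and stage weights by
\begin{equation}
\chi(n)=\langle n\rangle^{18}/n^4,\qquad v_t=16^{\ell_t}\,\ell_t^{-20}.
\end{equation}
The kernel is decreasing for $n\ge1$, because $18/\langle n\rangle<4$. The number of chains is exponential in $T$, but their total weight is bounded independently of $T$.

\begin{Lemma}\label{lem:chain}\rm
There is a universal $\alpha>0$ such that
\begin{equation}\label{eq:chain}
\sum_{s\ge1}\ \sum_{0=t_0<t_1<\dots<t_s\le T}\ \prod_{i=1}^s\alpha\,v_{t_i}\,\chi(t_i-t_{i-1})\le\frac14 .
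\end{equation}

\noindent Proof. See Appendix \ref{app:chain}.
\end{Lemma}

Combining Lemmas \ref{lem:link} and \ref{lem:chain} gives the convergence result.

\begin{Theorem}\label{thm:epoch}\rm
There is a universal $\delta_0\in(0,1]$ with the following property. Under Assumption \ref{as:quad}, run one epoch of \eqref{eq:update} with any noise satisfying \eqref{eq:noise}, where
\begin{equation}\label{eq:precision}
\delta_t\le\delta_0\,\bar\ell_t^{\,-20},\qquad t=1,\dots,T.
\end{equation}
Then $\E\Vert\be_T\Vert^2\le\frac12\Vert\be_0\Vert^2$.

\noindent Proof. See Appendix \ref{app:epoch}.
\end{Theorem}

The noise need not be Gaussian or isotropic, and its covariance may depend on the past. Although the longest steps are of order $\kappa$, the precision required of a typical stage does not depend on $\kappa$.

\section{Optimization of Breathing Depths}\label{sec:opt}

We now bound $N_r$ from both sides. Let $L_1(\kappa)=\max\{1,\ln\kappa\}$ and $L_{r+1}(\kappa)=\max\{1,\ln L_r(\kappa)\}$. Let $\log^*\kappa$ be the least $r$ with $L_r(\kappa)=1$, and put
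\begin{equation}
Y_0=\sqrt\kappa\,\ln(1/\varepsilon).
\end{equation}

\subsection{Achievable Latency with $r$ Depths}\label{sec:achieve}

Condition \eqref{eq:precision} continues to hold when depths are rounded up. The rare stages can all be rounded up to one large depth at little cost. Repeating this idea gives the following result.

\begin{Theorem}\label{thm:upper}\rm
Under Assumptions \ref{as:quad} and \ref{as:diss}, for every $r\ge1$ and $\rho>0$, held breaths with at most $r$ distinct depths reach accuracy $\varepsilon$ with latency
\begin{equation}
N\le C\left(1+\frac{L_r(\kappa)^{40}}{\rho}\right)Y_0 .
\end{equation}

\noindent Proof. See Appendix \ref{app:upper}.
\end{Theorem}

\subsection{Lower Bound with $r$ Formats}

Consider any schedule that reaches accuracy $\varepsilon$ with latency $N$. Define the \emph{precision} of each stage and the \emph{overhead} of the schedule by
\begin{equation}
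q_t=\max\{1,\delta_t^{-2}\},\qquad X=\rho N/Y_0,
\end{equation}
and let $q_{\min}=\min_tq_t$.

Stages of precision $q$ lose a factor $1+c/\sqrt q$ at each scale of learning rates on which they dominate. Stages of much higher precision avoid this loss, but they are too expensive to serve as the frequent short steps. The next lemma concludes that the precisions cannot have large gaps.

\begin{Lemma}\label{lem:gap}\rm
We have $Y_0\le C\min\{N,\ \rho N/q_{\min}\}$. Moreover, let $1\le q<q'\le\infty$, and suppose that no $q_t$ lies strictly between $q$ and $q'$. Then
\begin{equation}\label{eq:gap}
\min\{\ln\kappa,\ \ln q'\}\le C\sqrt q\,\ln\frac{CX}{q_{\min}}+C\sqrt X .
\end{equation}

\noindent Proof. See Appendix \ref{app:gap}.
\end{Lemma}

Applying the lemma to consecutive precisions yields the converse.

\begin{Theorem}\label{thm:lower}\rm
For every $r\ge1$ and $\rho>0$, a schedule that reaches accuracy $\varepsilon$ with at most $r$ formats has latency
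\begin{equation}
N\ge c\left(1+\frac{L_r(\kappa)^2}{\rho}\right)Y_0 .
\end{equation}

\noindent Proof. See Appendix \ref{app:lower}.
\end{Theorem}

\subsection{Optimal Latency}

\begin{Corollary}\label{cor:main}\rm
Under Assumptions \ref{as:quad} and \ref{as:diss}, with universal implied constants,
\begin{equation}
N_\infty=\Theta\left(\Big(1+\frac1\rho\Big)\sqrt\kappa\,\ln\frac1\varepsilon\right),
\end{equation}
and $\log^*\kappa$ depths attain this order. If $\rho\le1$, then $N_1\ge c(\ln\kappa)^2N_\infty$, and $N_r\le AN_\infty$ implies $r\ge\log^*\kappa-\log^*(C\sqrt A)$.
\end{Corollary}

\noindent Proof. Use $r=\log^*\kappa$ in Theorem \ref{thm:upper} and $L_r\ge1$ in Theorem \ref{thm:lower}. For $\rho\le1$, the two theorems give $N_r\ge cL_r(\kappa)^2N_\infty$. The last claim follows from $L_{r+s}(\kappa)=L_s(L_r(\kappa))$. \hfill$\blacksquare$

In \cite{WHE}, the advantage of a varying depth over a fixed one is observed experimentally. Corollary \ref{cor:main} shows that, once breaths can be held, this advantage is unbounded even on a constant channel. It comes from the learning rates and not from changes in the channel.

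The gain is due to spreading. A held breath has the same distribution as the average of $G$ unpruned rounds at one model, so pruning only serves to fit the chips into rounds. Momentum reaches the same order without spreading \cite{VBS,GSW}. Our results say that depth control can replace momentum, and they do not claim that it is faster.

\section{Conclusion}\label{sec:conclusion}

For quadratic losses with exact local gradients and a common minimizer, we determined the order of the least latency that predetermined depths and learning rates can achieve. Immediate updating loses a power of $\kappa$. Holding the breath at a fixed depth reduces the loss to a power of $\log\kappa$, and $\log^*\kappa$ depths remove it.

The constants in the construction are far too large for direct use. The exact power of $L_r(\kappa)$, between $2$ and $40$, remains open. We have not treated non-quadratic losses, additive mini-batch noise, a fluctuating set of active devices, or schedules that react to the received gradients.

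\appendix

\subsection{Proof of Proposition \ref{prop:lens}}\label{app:lens}

Put $\phi=\arctan(\rho^{-1/2})$, $R=1/\cos\phi$ and $P(z)=\prod_{t=1}^N(1-\eta_tz)$. Pruned rounds have $\delta_t\ge\tan\phi$, so Lemma \ref{lem:iso} gives $|P(\lambda Re^{\mathrm i\phi})|^2\le\varepsilon$ for $\lambda\in[1/\kappa,1]$. At fixed $|z|$, each $|1-\eta_tz|$ is nondecreasing in $|\arg z|$. Hence $|P|^2\le\varepsilon$ on
\[
\{z:\ R/\kappa\le|z|\le R,\ |\arg z|\le\phi\}.
\]

Consider the lens bounded by the two circular arcs that join $R/\kappa$ to $R$ and meet the real axis at angle $\phi$. It lies in the disc with diameter $[R/\kappa,R]$ and in the wedge $|\arg(z-R/\kappa)|\le\phi$. It is therefore contained in the set above.

Since $\theta(\pi-\phi)=\pi/2$, the function
\[
w(z)=\left(\frac{z-R/\kappa}{z-R}\right)^\theta
\]
maps the exterior of the lens conformally onto the right half-plane, with $w(\infty)=1$ and $w(0)=\kappa^{-\theta}$. The function $P\cdot((w-1)/(w+1))^N$ is holomorphic on the exterior, including at infinity. Its modulus is at most $\sqrt\varepsilon$ on the boundary. The maximum principle at $z=0$ gives
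\[
\left(\frac{\kappa^\theta-1}{\kappa^\theta+1}\right)^{2N}\le\varepsilon .
\]
The claim follows from $\ln\frac{x+1}{x-1}\le\frac2{x-1}$ for $x>1$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:count}}\label{app:count}

By \eqref{eq:block}, $T_m+1=2(T_{m-1}+1)+2T_{m^-}$, so $T_m+1\ge2^m$. Let $\mu_m=\max_{j\le m}(T_j+1)/2^j$. Either $T_{m^-}=0$ or $2^{m^-}\le2^m/(m+1)^2$. Hence
\[
\mu_m\le\mu_{m-1}\left(1+\frac{2}{(m+1)^2}\right),
\]
and $\mu_m\le\exp(\pi^2/3-2)<4$. Since $4^M<20\kappa$, part 1) follows.

A stage of level $m$ has at least $T_{m-1}\ge2^{m-1}-1$ stages of its own block on each side. All of them have lower levels, which proves part 2).

By part 2), there are at most $2T/2^l$ stages of level $l$. Each has at most $3\cdot2^{l/2}$ stages within distance $2^{l/2}$. The count in part 3) is thus at most $6T\sum_{l\ge m}2^{-l/2}\le21\cdot2^{-m/2}T$. \hfill$\blacksquare$

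\subsection{Proof of Lemma \ref{lem:word}}\label{app:word}

Write $\lambda=\sin^2(\vartheta/2)$. Let $P_m^\beta$ be the polynomial of $\cW_m(\beta)$, and let
\[
Q_m^\beta(\lambda)=\frac{\cos(2^m\vartheta)-\cos\beta}{1-\cos\beta}.
\]
Then $Q_0^\beta=1-\tau_0(\beta)\lambda$, and the double-angle formula gives $Q_m^\beta=Q_{m-1}^{\pi-\beta/2}Q_{m-1}^{\beta/2}$. Since $\tau_{m-1}(\beta/2)=\tau_m(\beta)$, induction yields
\begin{equation}\label{eq:PQ}
P_m^\beta(\lambda)\,(1-\tau_m(\beta)\lambda)=Q_m^\beta(\lambda).
\end{equation}

Fix $m\ge1$. Put $a=\beta/2<\pi/2$, $\eta=\tau_{m-1}(\pi-a)$ and $\tau=\tau_{m-1}(a)$, so that $\eta\le\tau$. By \eqref{eq:PQ}, the left half of the word together with the central entry has polynomial $Q_{m-1}^{\pi-a}$. Its modulus is at most $1$, because $\cos(\pi-a)<0$. Induction on $m$ proves part 1) for prefixes, including whole words.

For suffixes, the same induction applies once we show that $|(1-\eta\lambda)P_{m-1}^a|\le1$. This is clear if $\eta\lambda\le2$. Otherwise, \eqref{eq:PQ} gives
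\[
|(1-\eta\lambda)P_{m-1}^a|=\frac{\eta\lambda-1}{\tau\lambda-1}\,|Q_{m-1}^a|\le\frac\eta\tau\cot^2\frac a2 .
\]
For $n\ge1$, the ratio $\sin(x/n)/\sin x$ is nondecreasing on $(0,\pi/2]$, because $x\cot x$ is decreasing. Comparing $x=a/2$ with $x=(\pi-a)/2$ for $n=2^{m-1}$ gives $\eta/\tau\le\tan^2(a/2)$. This completes part 1).

A contiguous part either lies in one half or contains the central entry. In the latter case it consists of a suffix, that entry and a prefix. Part 2) follows by induction.

Finally, $|Q_m^{\pi/2}|\le1$ and $\tau_m(\pi/2)\ge4^m$. With $x=4^m\lambda$, we have $|P_m^{\pi/2}|\le1$ for $x\le2$, and $|P_m^{\pi/2}|\le1/(x-1)$ for $x>2$. Both bounds are at most $3/(1+x)$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:link}}\label{app:link}

\emph{Decomposition into words.}
Call the whole epoch and every inserted block a \emph{root}. The \emph{strand} of a root consists of those of its stages that lie in no smaller inserted block. The strands partition the epoch. By \eqref{eq:block}, the strand of a root $\cA_m(\pi/2)$, read in order, is $\cW_m(\pi/2)$.

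Let $I=\{t:i<t<j\}$. It meets each strand in a contiguous part. Call a strand \emph{exceptional} if this part is neither a prefix nor a suffix, where the empty part counts as both. The root of an exceptional strand contains $I$. The roots containing a nonempty $I$ are nested, and only the innermost one has strand stages in $I$. Hence at most one strand is exceptional. None is if $i=0$ or $j=T+1$.

Lemma \ref{lem:word} now gives $|p_{i,T+1}|\le1$. Applying its third part to the strand of the epoch gives $|p_{0,T+1}|\le3/(1+4^M/\kappa)\le1/2$ on $[1/\kappa,1]$.

\emph{A large block inside $I$.}
Consider a prefix or suffix of a block, of length $n'$. Descending through first or last children, we find in it a complete block of level $m$, where $m$ is the largest index with $T_m\le n'$. Then $n'+1\le T_{m+1}<8\cdot2^m$.

If $I$ is nonempty, take the smallest block containing it. The set $I$ meets each of its four children in a prefix or a suffix, and one of these has length at least $(n-2)/4$. Thus $I$ contains a complete block of some level $m\ge0$ with $n/32\le2^m\le n$. For empty $I$, take $m=0$. In all cases,
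\[
\Lambda:=4^{-m^-}\le4(m+1)^4\,4^{-m}\le C\langle n\rangle^4/n^2 .
\]

\emph{The bound.}
The two inserted children of this block supply two complete strands $\cW_{m^-}(\pi/2)$ inside $I$. By Lemma \ref{lem:word},
\[
|p_{ij}(\lambda)|\le\frac{9\,(1+\eta_u\lambda)}{(1+\lambda/\Lambda)^2}
\]
for some $u\in I$, and the factor $1+\eta_u\lambda$ is absent if no strand is exceptional. When $m^-=0$, the same bound holds because $3/(1+\lambda)\ge1$. Therefore $\lambda|p_{ij}(\lambda)|\le9(\Lambda+4^{\ell_u}\Lambda^2)$. Squaring gives \eqref{eq:link}. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:chain}}\label{app:chain}

Assign level $\infty$ to positions $0$ and $T+1$. Let $i<j$ have levels at least $m$, and put $n=j-i$. For $i<t<j$, one of $t-i$ and $j-t$ is at least $n/2$. Since $\chi$ is decreasing and $\chi(n/2)\le16\chi(n)$,
\[
\chi(t-i)\chi(j-t)\le16\,\chi(n)\,\chi(\min\{t-i,j-t\}).
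\]
By Lemma \ref{lem:count}, the stages of level $m$ between $i$ and $j$ are at least $2^{m-1}$ away from each other and from $i$ and $j$. Also, $\langle ld\rangle\le(1+\ln l)\langle d\rangle$ gives
\[
\sum_{l\ge1}\chi(l\,2^{m-1})\le C\chi(2^{m-1})\le Cm^{18}16^{-m}.
\]
Consequently, with $\sigma_m=C\alpha/m^2$,
\begin{equation}\label{eq:conv}
\sum_{i<t<j,\ \ell_t=m}\chi(t-i)\,\alpha v_t\,\chi(j-t)\le\sigma_m\,\chi(j-i).
\end{equation}
Choose $\alpha$ so that $\sum_{m\ge1}\sigma_m\le1/5$.

Give a chain $i<t_1<\dots<t_s<j$ the weight obtained by multiplying $\chi$ over its gaps and $\alpha v_t$ over its interior points. For $i$ and $j$ of levels above $m$, let $Z_m(i,j)$ be the total weight of the chains whose interior points have levels at most $m$. The case $s=0$ is included. We claim that
\begin{equation}\label{eq:elim}
Z_m(i,j)\le C_m\chi(j-i),\qquad C_m=\Big(1-\sum_{l\le m}\sigma_l\Big)^{-1}.
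\end{equation}
This is an equality for $m=0$. For the inductive step, cut a chain at its interior points of level $m$. If there are $h$ of them, the $h+1$ pieces are bounded by the induction hypothesis. The $h$ points are then summed out one at a time by \eqref{eq:conv}. This gives
\[
\frac{Z_m(i,j)}{\chi(j-i)}\le\sum_{h\ge0}C_{m-1}^{h+1}\sigma_m^h=\frac{C_{m-1}}{1-\sigma_mC_{m-1}}=C_m .
\]

Let $S$ be the left side of \eqref{eq:chain}. Since $\chi(T+1-t_s)\ge\chi(T+1)$,
\[
(1+S)\,\chi(T+1)\le Z_M(0,T+1)\le\tfrac54\,\chi(T+1).
\]
Hence $S\le1/4$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:epoch}}\label{app:epoch}

By scaling, assume $\Vert\be_0\Vert=1$. Unrolling \eqref{eq:update} gives
\[
\be_{j-1}=p_{0j}(\bH)\be_0-\sum_{0<i<j}\eta_i\,p_{ij}(\bH)\bxi_i ,
\]
and the terms are orthogonal in mean square by \eqref{eq:noise}. Put $\zeta_j=\E\Vert\bH\be_{j-1}\Vert^2$. Then
\begin{equation}\label{eq:zeta}
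\zeta_j\le\Gamma_{0j}+\sum_{0<i<j}\delta_i^2\eta_i^2\,\Gamma_{ij}\,\zeta_i .
\end{equation}
Taking $j=T+1$ and using Lemma \ref{lem:link} gives
\[
\E\Vert\be_T\Vert^2\le\tfrac14+S',\qquad S'=\sum_{j=1}^T\delta_j^2\eta_j^2\zeta_j .
\]
It remains to show that $S'\le1/4$. Iterating \eqref{eq:zeta},
\begin{equation}\label{eq:expand}
S'\le\sum_{s\ge1}\ \sum_{0=t_0<\dots<t_s\le T}\ \prod_{i=1}^s\delta_{t_i}^2\eta_{t_i}^2\,\Gamma_{t_{i-1}t_i}.
\end{equation}

Split each $\delta_t^2$ into two factors $\delta_t$. One stays with the stage, where \eqref{eq:precision} gives $\delta_t\eta_t^2\le\delta_0v_t$. The other is attached to the following link of the chain, or is bounded by $1$ at the last stage.

The first link satisfies $\Gamma_{0j}\le C\chi(j)$. For a later link, put $n=j-i$ and $u=u(i,j)$. Then \eqref{eq:link} implies
\[
\delta_i\Gamma_{ij}\le C\chi(n)+C\,16^{\ell_u}\,\delta_i\langle n\rangle^{-20}\,\chi(n)^2 .
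\]
There are two cases.
\begin{itemize}
\item If $n\le2^{\ell_u/2}$, then $\bar\ell_i\ge\ell_u$, so $\delta_i\le\delta_0\ell_u^{-20}$.
\item If $n>2^{\ell_u/2}$, then $\langle n\rangle\ge\ell_u/3$, while $\delta_i\le\delta_0$.
\end{itemize}
In both cases $\delta_i\langle n\rangle^{-20}\le C\delta_0\ell_u^{-20}$. Since $\chi(n)^2\le\chi(u-i)\chi(j-u)$,
\begin{equation}\label{eq:virtual}
\delta_i\Gamma_{ij}\le C\left[\chi(j-i)+\chi(u-i)\,\delta_0v_u\,\chi(j-u)\right].
\end{equation}
The second term is absent if $n=1$.

Substitute these bounds into \eqref{eq:expand} and expand the products. Choosing the second term of \eqref{eq:virtual} adds the point $u$ to the chain, and we mark this point as added. Charge the constant of each link to the stage at its right end. Each original point then has weight at most $C\delta_0v_t$, and each added point has weight $\delta_0v_t$.

Each marked chain arises at most once. Summing over the markings bounds $S'$ by the left side of \eqref{eq:chain}, with $(C+1)\delta_0$ in place of $\alpha$. For $\delta_0=\min\{1,\alpha/(C+1)\}$, Lemma \ref{lem:chain} gives $S'\le1/4$. \hfill$\blacksquare$

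\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Fix a constant $M_*$ such that $\lceil82\log_2x\rceil\le x/2$ for $x>M_*$. Let $M_1=M$ and $M_{j+1}=\lceil82\log_2M_j\rceil$. Stop at the first index $s$ for which $s=r$ or $M_s\le M_*$.

Give stage $t$ the depth $\lceil M_j^{40}/(\delta_0^2\rho)\rceil$, where $j\le s$ is the largest index with $\bar\ell_t\le M_j$. This uses at most $r$ depths and ensures \eqref{eq:precision}.

For $j<s$, the stages with index $j$ have guard level above $M_{j+1}$. By Lemma \ref{lem:count}, there are at most $21\,TM_j^{-41}$ of them. Since $M_{j+1}\le M_j/2$, the epoch lasts at most
\[
T+\frac{T}{\delta_0^2\rho}\Big(M_s^{40}+21\sum_{j<s}\frac1{M_j}\Big)\le C\sqrt\kappa\,\Big(1+\frac{M_s^{40}}{\rho}\Big)
\]
rounds.

We have $M_1\le3L_1(\kappa)$. If $M_j\le1000L_j(\kappa)$, then
\[
M_{j+1}\le1+119\ln(1000L_j(\kappa))\le1000L_{j+1}(\kappa).
\]
Hence $M_s\le CL_r(\kappa)$ under either stopping condition. By Theorem \ref{thm:epoch} and conditioning, $\lceil\log_2(1/\varepsilon)\rceil$ epochs reach accuracy $\varepsilon$. \hfill$\blacksquare$

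\subsection{Proof of Lemma \ref{lem:gap}}\label{app:gap}

\emph{Step 1: Reweighting the noisy stages.}
Put $\omega_t=\min\{1,2/(1+\delta_t^2)\}$ and $\tilde\eta_t=\eta_t/\omega_t$, and let
\[
f_t(\lambda)=(1-\tilde\eta_t\lambda)^2+\tilde\eta_t^2\lambda^2/q_t .
\]
The $t$-th factor of \eqref{eq:iso} equals $1-\omega_t+\omega_tf_t(\lambda)$. By concavity of the logarithm,
\begin{equation}\label{eq:weighted}
\sum_t\omega_t\ln f_t(\lambda)\le-\ln(1/\varepsilon),\quad\forall\lambda\in[1/\kappa,1].
\end{equation}
We have $\omega_tq_t\le2/\delta_t^2$, and stage $t$ lasts at least $1/(\rho\delta_t^2)$ rounds. Therefore
\begin{equation}\label{eq:budget}
\sum_t\omega_t\le N,\qquad\sum_t\omega_tq_t\le2\rho N=2XY_0 .
\end{equation}

\emph{Step 2: A monotone quantity.}
We integrate \eqref{eq:weighted} against $\lambda^{-3/2}$, as in classical minimum-modulus arguments for entire functions of order $1/2$ \cite{Boas}. Let
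\[
J(x)=4\left[(1+\sqrt x)\ln(1+\sqrt x)+(1-\sqrt x)\ln|1-\sqrt x|\right].
\]
Differentiation gives $(J(x)/\sqrt x)'=-x^{-3/2}\ln\left[(1-x)^2\right]$. The function $J$ is continuous and positive on $(0,\infty)$, with $J(x)\sim4x$ at zero and $J(x)\sim4\ln x$ at infinity. Hence
\begin{equation}\label{eq:J}
c\ln(1+x)\le J(x)\le C\ln(1+x).
\end{equation}

Define $\Psi(\lambda)=\sum_t\omega_tJ(\tilde\eta_t\lambda)$ and $Y(\lambda)=\Psi(\lambda)/\sqrt\lambda$. Then $Y$ is absolutely continuous on $[1/\kappa,1]$, and \eqref{eq:weighted} gives, almost everywhere,
\begin{equation}\label{eq:Yprime}
Y'(\lambda)\ge\lambda^{-3/2}\Big[\ln\frac1\varepsilon+\sum_t\omega_th_t(\lambda)\Big],
\end{equation}
where
\[
h_t(\lambda)=\ln\Big(1+\frac{\tilde\eta_t^2\lambda^2}{q_t(1-\tilde\eta_t\lambda)^2}\Big)\ge0 .
\]
Thus $Y$ is increasing. Integrating over $[1/\kappa,4/\kappa]$ gives $Y(4/\kappa)\ge Y_0$.

For every $\eta\ge0$, the average of $\ln|1-\eta\lambda|$ over $\lambda\in[1/2,1]$ is at least $\ln(1+\eta)-C$. For $\eta\ge4$ this follows from $|1-\eta\lambda|\ge(1+\eta)/5$, and for $\eta\le4$ from the continuity of the average. Averaging \eqref{eq:weighted} therefore gives $\sum_t\omega_t\ln(1+\tilde\eta_t)\le C\sum_t\omega_t$. With \eqref{eq:budget} and \eqref{eq:J},
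\begin{equation}\label{eq:top}
Y_0\le Y(1)\le C\sum_t\omega_t\le C\min\{N,\ \rho N/q_{\min}\}.
\end{equation}
This proves the first claim. In particular, $X\ge c$.

\emph{Step 3: Every flat window contains many stages.}
For a constant $b\ge2$, consider a \emph{window} $[\lambda/(2b),b\lambda]\subset[4/\kappa,1]$. Let $\Omega(\lambda)$ be the sum of $\omega_t$ over the stages with $\tilde\eta_t\lambda\in[1/b,b]$. By \eqref{eq:J}, with $C$ independent of $b$,
\[
J(x)\le\begin{cases}
(C/b)\,J(bx), & x\le1/b,\\
C\ln b, & 1/b\le x\le b,\\
C(\ln b)\,J(x/b), & x\ge b.
\end{cases}
\]
Suppose that $Y(b\lambda)\le2Y(\lambda)$. Then $\Psi(b\lambda)\le2\sqrt b\,\Psi(\lambda)$, while monotonicity gives $\Psi(\lambda/b)\le\Psi(\lambda)/\sqrt b$. Summing the three cases,
\[
\Psi(\lambda)\le\frac{C(2+\ln b)}{\sqrt b}\,\Psi(\lambda)+C(\ln b)\,\Omega(\lambda).
\]
Fix a universal $b$ that makes the first coefficient at most $1/2$. Then, for a universal $c_1>0$,
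\begin{equation}\label{eq:many}
\Omega(\lambda)\ge c_1\sqrt\lambda\,Y(\lambda).
\end{equation}

\emph{Step 4: Growth across windows.}
Let
\[
\lambda_*=\max\left\{\frac4\kappa,\ \Big(\frac{4X}{c_1q'}\Big)^2\right\}.
\]
We claim that every window inside $[\lambda_*,1]$ satisfies
\begin{equation}\label{eq:growth}
Y(b\lambda)\ge(1+c/\sqrt q)\,Y(\lambda/(2b)).
\end{equation}
This is clear if $Y(b\lambda)>2Y(\lambda)$, so assume \eqref{eq:many}. By \eqref{eq:budget}, the stages with $q_t\ge q'$ have total weight at most
\[
2XY_0/q'\le\tfrac{c_1}2\sqrt\lambda\,Y(\lambda).
\]
Hence stages with $q_t\le q$ contribute at least $\frac{c_1}2\sqrt\lambda\,Y(\lambda)$ to $\Omega(\lambda)$.

For each such stage, consider the points $\lambda'$ with $1-\frac1{2\sqrt q}\le\tilde\eta_t\lambda'<1$. They lie in the window, and $h_t(\lambda')\ge\ln2$ there. The integral of $\lambda'^{-3/2}h_t(\lambda')$ over the window is thus at least
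\[
\frac{\ln2}{2}\sqrt{\tilde\eta_t/q}\ \ge\ \frac{c}{\sqrt{q\lambda}} .
\]
By \eqref{eq:Yprime}, $Y$ increases across the window by at least $cY(\lambda)/\sqrt q$. This proves \eqref{eq:growth}.

If $\lambda_*<1$, then $[\lambda_*,1]$ contains at least $\ln(1/\lambda_*)/\ln(2b^2)-1$ non-overlapping windows. Also, $Y(\lambda_*)\ge Y_0$ and $Y(1)\le CXY_0/q_{\min}$ by \eqref{eq:top}. Enlarge $C$ so that $\ln(CX/q_{\min})\ge1$. Multiplying \eqref{eq:growth} over the windows gives
\[
\ln\frac1{\lambda_*}\le C\sqrt q\,\ln\frac{CX}{q_{\min}} .
\]
This also holds trivially if $\lambda_*\ge1$. The left side is the smaller of $\ln(\kappa/4)$ and $2\ln(c_1q'/(4X))$. Since $X\ge c$, both $\ln4$ and $\ln(4X/c_1)$ are at most $C\sqrt X$. This yields \eqref{eq:gap}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $q^{(1)}<\dots<q^{(s)}$ be the distinct precisions, where $s\le r$. Put $q^{(s+1)}=\infty$ and $a_j=\min\{\kappa,q^{(j+1)}\}$, so that $a_s=\kappa$.

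Apply \eqref{eq:gap} with $q=q^{(j)}$ and $q'=q^{(j+1)}$. We use $\sqrt y\ln(CX/y)\le2\sqrt{CX}$ for $y>0$, and $X\ge c$. There is then a universal $C_1$ such that $x=C_1\sqrt X$ satisfies $x\ge1$ and
\[
\ln a_1\le x,\qquad\ln a_j\le x\sqrt{q^{(j)}}\quad(2\le j\le s).
\]

Define $E_0=x$ and $E_j=\exp(E_{j-1})$. We show that $a_j\le E_j$ by induction, the case $j=1$ being given. Let $j\ge2$. If $a_{j-1}=\kappa$, then $a_j\le a_{j-1}\le E_j$. Otherwise $q^{(j)}=a_{j-1}\le E_{j-1}$. Since $E_{j-1}\ge e^x\ge x^2$,
\[
\ln a_j\le x\sqrt{E_{j-1}}\le E_{j-1}.
\]

Thus $\kappa\le E_s\le E_r$, which gives $L_r(\kappa)\le x$. Equivalently, $N\ge L_r(\kappa)^2Y_0/(C_1^2\rho)$. Lemma \ref{lem:gap} also gives $N\ge cY_0$. Averaging the two bounds proves the theorem. \hfill$\blacksquare$

\end{document}
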